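\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Metastable States of the Fully Frustrated Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the metastable states of the fully frustrated Ising model on the $d$-dimensional hypercube as $d\to\infty$. Here metastable means that all but a vanishing fraction of the $N=2^d$ spins are stable against a flip, with a positive margin. We prove that the complexity is $0.2854\ldots$ per spin, the annealed value for the random orthogonal model. We also determine the whole low-energy side of the complexity curve. It coincides with the random curve from the maximum, at energy density $-0.426$, down to $-0.462$, and then follows the tangent which vanishes at $-1/2$. The same exponent $0.2854\ldots$ governs the average number of exactly stable configurations in a Gaussian field whose strength tends to zero after $d\to\infty$. The main tool is a dimension-free formula for the entropy cost of a weak correlation between two systems that satisfy a concentration condition.
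\end{abstract}

Our purpose is to count the metastable states of a spin model whose Hamiltonian contains nothing random, the fully frustrated Ising model ({\sc ffm}) on a hypercube of large dimension \cite{DPTV}.

Several deterministic models are believed to generate their own disorder \cite{BOUMEZ,MPR,MPRFF}. They are studied by replacing the coupling matrix with a random one having the same spectrum, which for {\sc ffm} gives the random orthogonal model ({\sc rom}). The replacement is supported by the high-temperature expansion. Glassy behavior, however, is attributed to the metastable states, about which that expansion is silent. Parisi and Potters \cite{PP} computed the average number of one-flip stable states of {\sc rom} at each energy (see also \cite{DGG}), and left open whether the states of {\sc ffm} are distributed in the same way.

For random couplings such counts go back to Refs.\ \cite{TE,BM}, and there are rigorous results \cite{ADLO,DGZ,MW}. They start from an average over the disorder, which is not available here. For {\sc ffm}, Wang \cite{WANG} recently proved that the ground state energy density tends to $-1/2$. We know of no earlier determination of its complexity.

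We answer the question for the total number of states and for the low-energy side of the distribution:
\begin{itemize}
\item The total complexity of {\sc ffm} equals the annealed complexity of {\sc rom}.
\item The two complexity curves coincide from their maximum down to the energy density $-0.462$.
\item Below this energy they differ. The curve of {\sc ffm} is a straight line, and it stays positive at energies where {\sc rom} has no states.
\end{itemize}
As in Ref.\ \cite{DGZ}, we allow a vanishing fraction of the spins to violate the stability condition. Configurations in which every spin is stable are counted only on average over a vanishing random field (Theorem \ref{T2}). We do not count them at strictly zero field, and we do not determine the curve on the high-energy side of its maximum.

The idea is that a hypercube consists of two halves joined by couplings of order $d^{-1/2}$. We show that a weak correlation between two systems costs as much entropy as it would if they were Gaussian. The only hypothesis is a concentration property, which can be arranged at a small cost in entropy. The systems may be completely frozen, as a collection of metastable states is. Applying this result once for each dimension reproduces the random model.

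Some ingredients are borrowed. The use of a Gaussian entropy as a reaction term comes from the adaptive {\sc tap} method of Opper and Winther \cite{OW}. Decompositions into concentrated pieces at small entropy cost were developed by Austin \cite{AUSTIN} and Eldan \cite{ELDAN}. We also use Lindeberg's replacement method, the filtering form of Eldan's stochastic localization, and the Clifford algebra description of the couplings \cite{MATHEWS}.

Section one defines the models and states the results. Section two treats two weakly coupled systems in general. In section three we deduce an entropy inequality on the hypercube. In section four we use it both to bound the number of states and to construct them. The appendix contains a one-site calculation.

\section{The Model}

\subsection{Fully Frustrated Hypercube}
For $i\in Q_k=\{0,1\}^k$ let $i^j$ be the site obtained by changing the $j$th bit, and put
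\[
(A_kf)(i)=\sum_{j=1}^k(-1)^{i_1+\dots+i_{j-1}}f(i^j),\qquad
(\Gamma f)(i)=(-1)^{i_1+\dots+i_k}f(i).
\]
Every plaquette of $A_k$ is frustrated, and all signings with this property are gauge equivalent. One has
\begin{equation}\label{E_REC}
A_{k+1}=\begin{pmatrix}A_k&\Gamma\\ \Gamma&A_k\end{pmatrix},\qquad
\Gamma A_k=-A_k\Gamma,\qquad A_k^2=k\Id .
\end{equation}
The model has $N=2^d$ spins $\sigma_i=\pm1$, the orthogonal coupling matrix $J=A_d/\sqrt d$, and the energy $-\frac12\sigma\cdot J\sigma$. We write $u_\sigma=\sigma\cdot J\sigma/N$, so that the energy density is $-u_\sigma/2$. Theorem 1.2 of Ref.\ \cite{WANG} gives
\begin{equation}\label{E_WANG}
\max_\sigma u_\sigma\to1\qquad(d\to\infty).
\end{equation}

A configuration is \emph{$(\kappa,\eps)$-stable} if $\sigma_i(J\sigma)_i\ge\kappa$ for all but at most $\eps N$ sites. Let $\cN_d(\kappa,\eps)$ be the number of such configurations, and $\cN_d(u;\kappa,\eps)$ the number of those with $|u_\sigma-u|\le\eps$.

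\subsection{Random Orthogonal Model}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $x>0$ put
\[
r=\phi(x)/\Phi(x),\qquad M=x+r,\qquad U=1+xM,\qquad V=1-rM .
\]
Then $M,U,V$ are the mean, second moment and variance of a unit normal variable centered at $x$ and conditioned to be positive. The annealed complexity $S(u)$ of {\sc rom} is the curve
\begin{equation}\label{E_CURVE}
u=M/\sqrt U,\qquad S=\log 2\Phi(x)-\tfrac12xr-\tfrac14\log(UV).
\end{equation}

We recall why. Take $J$ Haar distributed with eigenvalues $\pm1$ in equal numbers, and fix $\sigma$. The density of $u_\sigma$ is proportional to $(1-u^2)^{N/4-1}$. Given $u_\sigma=u$, the vector $(\sigma_i(J\sigma)_i)$ is uniform among the vectors of mean $u$ and mean square $1$. The chance that it is positive is governed by the positive law of largest entropy with these moments, which is the truncated normal divided by $\sqrt U$. Let $\nu_u$ be this law with a random sign attached. With $\Ent$ denoting differential entropy, the resulting exponent is
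\begin{equation}\label{E_SENT}
S(u)=\Ent(\nu_u)-\tfrac12\log2\pi e-\tfrac14\log(1-u^2),
\end{equation}
which is Eq.\ (\ref{E_CURVE}).

We check in the appendix that $S$ has a single maximum $u_*$, is strictly concave on $[u_*,1)$, and tends to $-\infty$ at $1$. There is therefore a unique $u_c\in(u_*,1)$ at which the tangent passes through the point $(1,0)$.

\subsection{Results}
In both statements the limit in $d$ may be read as either $\limsup$ or $\liminf$.

\begin{theorem}\label{T1}
For $u_*\le u\le1$,
\[
\lim_{\eps\downarrow0}\lim_{\kappa\downarrow0}\lim_{d\to\infty}\frac1N\log\cN_d(u;\kappa,\eps)=
\begin{cases}
S(u),&u_*\le u\le u_c,\\[2pt]
S(u_c)\dfrac{1-u}{1-u_c},&u_c\le u\le1 .
\end{cases}
\]
For the total number $\cN_d(\kappa,\eps)$ the same limit equals $S(u_*)=0.2854\ldots$
\end{theorem}

\begin{theorem}\label{T2}
Let $\xi_i$ be independent standard normal variables, and let $\cN_d^{\,\delta}$ be the number of configurations with $\sigma_i\big((J\sigma)_i+\delta\xi_i\big)>0$ at every site. Then
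\[
\lim_{\delta\downarrow0}\lim_{d\to\infty}\frac1N\log\E\,\cN_d^{\,\delta}=S(u_*).
\]
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|l|}\hline
\em Energy density&\em Complexity of {\sc ffm}&\em Comments\\ \hline
$-0.426$&$0.2854$&Maximum of both curves ($u=u_*$)\\
$-0.462$&$0.203$&The curves separate ($u=u_c$)\\
$-0.484$&$0.085$&The {\sc rom} curve reaches zero\\
$-1/2$&$0$&Ground state of {\sc ffm}\\ \hline
\end{tabular}
\caption{Special energies, rounded.}
\end{table}

\section{Weakly Coupled Systems}

We write $H$ for Shannon entropy, $D$ for relative entropy and $I$ for mutual information. The mean and covariance of a law $\mu$ are $m(\mu)$ and $C(\mu)$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_q$ is the Schatten norm, and $\langle K,E\rangle=\tr K^TE$.

\subsection{Regular Measures}
A finitely supported law $\mu$ on $[-\Lambda,\Lambda]^p$, with $\Lambda\ge1$, is \emph{$\Lambda$-regular} if for every $\mu'\ll\mu$ and every symmetric $B$ with $\|B\|\le1$,
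\begin{align}
|m(\mu')-m(\mu)|^2&\le\Lambda D(\mu'\|\mu),\label{R1}\\
\langle B,C(\mu')-C(\mu)\rangle&\le\Lambda D(\mu'\|\mu)+\|B\|_2^2 .\label{R2}
\end{align}
The marginal on a subset of the coordinates is again $\Lambda$-regular, because a change of the marginal can be extended using the conditional law of $\mu$. In this section $c$ denotes constants that depend only on $\Lambda$, and never on $p$.

By the Gibbs variational principle, Eq.\ (\ref{R1}) gives for $\psi(z)=\log\E e^{z\cdot(X-m)}$ the bound $0\le\psi(z)\le\Lambda|z|^2/4$. Hence
\begin{equation}\label{E_CONS}
\|C(\mu)\|\le\Lambda/2,\qquad|\nabla\psi(z)|\le\Lambda|z|,\qquad
\|C(\mu')-C(\mu)\|_1\le c\sqrt{p\,D(\mu'\|\mu)} .
\end{equation}
The second bound uses convexity. The third is trivial if $D\ge p$, and otherwise follows from Eq.\ (\ref{R2}) with $B=\sqrt{D/p}\,\sign(C(\mu')-C(\mu))$.

Regular measures are produced by the small perturbation
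\[
\cR(\mu)=\theta|m(\mu)|^2-\theta'\log\det(\Id+C(\mu)),\qquad0<\theta\le\tfrac12,\quad0<\theta'\le\theta^2 .
\]
For laws on $[-R,R]^p$ it satisfies $|\cR|\le\theta R^2p$.

\begin{lemma}\label{L_REG}
Let $\Omega\subset[-R,R]^p$ be finite and let $\Lambda=\max(R,1/\theta^2\theta')$.

(a) Suppose that $\mu$ maximizes $H+\cR+\mathcal C$ among laws on $\Omega$, where $\mathcal C$ is convex and differentiable. Then $\mu$ is $\Lambda$-regular, and Eq.\ (\ref{R1}) holds with the constant $1/\theta$.

(b) Every law $\mu$ on $\Omega$ is a finite mixture $\sum_l\pi_l\mu^l$ of $\Lambda$-regular laws with $\sum_l\pi_lH(\mu^l)\ge H(\mu)-2\theta R^2p$.
\end{lemma}

\begin{proof}
(a) For $\mu'\ll\mu$ the derivative of the functional in the direction $\mu'-\mu$ vanishes. At $\mu'$ the entropy lies $D(\mu'\|\mu)$ below its tangent, so $\cR$ lies at most this much above its own. Let $\Delta m$ and $\Delta C$ be the changes of mean and covariance, $P=\Id+C(\mu)$, and $Y=P^{-1/2}\Delta CP^{-1/2}$. Since $\Delta C$ is a linear function of $\mu'-\mu$ minus $\Delta m\Delta m^T$, we obtain
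\[
\theta|\Delta m|^2+\theta'\,[\tr Y-\log\det(\Id+Y)]\le D(\mu'\|\mu).
\]
This gives Eq.\ (\ref{R1}) with the constant $1/\theta$, and so $\|P\|\le1/\theta$. For symmetric $B'$ with $\|B'\|\le\frac12$, the inequality $\log\det Z\le\tr Z-p$ applied to $Z=(\Id-B')(\Id+Y)$ gives
\[
\langle B',Y\rangle\le\tr Y-\log\det(\Id+Y)+\|B'\|_2^2 .
\]
The choice $B'=\theta^2P^{1/2}BP^{1/2}$ proves Eq.\ (\ref{R2}).

(b) Consider the concave envelope of $H+\cR$ on the laws carried by the support of $\mu$, and an affine function $\ell$ supporting it at $\mu$. Then $\mu$ is a finite mixture of laws $\mu^l$ at which $H+\cR$ touches $\ell$. These maximize $H+\cR-\ell$, so they are regular, and the average of $(H+\cR)(\mu^l)$ is at least $(H+\cR)(\mu)$.
\end{proof}

\subsection{Sums of Copies}
We use the following facts from filtering theory \cite{LS}. Let a finitely supported or Gaussian vector $\chi$ be observed through $O_t=t\chi+W_t$, $0\le t\le1$, where $W$ is an independent Brownian motion. Write $\E_t$ and $\Cov_t$ for conditioning on the observations up to time $t$. Then $B_t=O_t-\int_0^t\E_s\chi\,ds$ is a Brownian motion in their filtration, $d\,\E_t\chi=\Cov_t(\chi)\,dB_t$, and $I(\chi;O)\le\frac12\E|\chi|^2$.

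The next lemma is a central limit theorem in which the number of terms does not have to grow with the dimension.

\begin{lemma}\label{L_CLT}
Let $\mu$ be centered and $\Lambda$-regular with covariance $C$, and let $G$ be a centered Gaussian vector with covariance $C$. Suppose that the joint law of $X_1,\dots,X_L$ has relative entropy at most $\tau p$ with respect to $\mu^{\otimes L}$, where $0\le\tau\le1$. Put $\Sigma=L^{-1/2}\sum_jX_j$. If $f$ is convex and $|\nabla f(x)|\le\Lambda(|x|+\sqrt p)$, then
\[
|\E f(\Sigma)-\E f(G)|\le c\,(\sqrt\tau+L^{-1/6})\,p .
\]
\end{lemma}

\begin{proof}
Let $\mu_j$ be the law of $X_j$ given the earlier terms and $D_j=D(\mu_j\|\mu)$, so that $\sum_j\E D_j\le\tau p$. By Eq.\ (\ref{R1}), $\E|L^{-1/2}\sum_jm(\mu_j)|^2\le\Lambda\tau p$. We may therefore replace $X_j$ by $\xi_j=X_j-m(\mu_j)$, with an error $c\sqrt\tau p$.

Put $\rho=L^{-1/6}$ and $f_\rho(x)=\min_z\{f(z)+|x-z|^2/2\rho\}$. The gradient of $f_\rho$ is $\rho^{-1}$-Lipschitz, and $0\le f-f_\rho\le\rho|\nabla f|^2/2$. With a further error $c\rho p$ we may thus replace $f$ by $\bar f(x)=\E f_\rho(x+\rho Z)$, where $Z$ is standard Gaussian.

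Condition on the earlier terms and write $\xi=\xi_j$. We claim that for a $1$-Lipschitz map $\varphi:\R^p\to\R^p$ and $0<a\le1$,
\begin{equation}\label{E_STEIN}
\big|\E\,\xi\cdot\varphi(Z+a\xi)-a\,\E\langle\nabla\varphi(Z),C\rangle\big|\le ca\sqrt{p(D_j+a^2p)} .
\end{equation}
Observe $\chi=a\xi$ as above, and put $m_t=\E_t\xi$ and $C_t=\Cov_t\xi$. The first expectation is $\E\,m_1\cdot\varphi(O_1)$. Since $O_1-B_1=a\int_0^1m_t\,dt$, it differs from $\E\,m_1\cdot\varphi(B_1)$ by at most $a\E|m_1|^2$. By It\^o's isometry,
\[
\E\,m_1\cdot\varphi(B_1)=a\int_0^1\E\langle\E_t\nabla\varphi(B_1),C_t\rangle\,dt .
\]
So the left side of Eq.\ (\ref{E_STEIN}) is at most $a\E|m_1|^2+a\sup_t\E\|C_t-C\|_1$. The posterior law of $X_j$ has average relative entropy at most $D_j+ca^2p$ with respect to $\mu$. The claim now follows from Eqs.\ (\ref{R1}), (\ref{E_CONS}) and the trivial bound $|m_1|^2\le cp$. It also holds, with $D_j=0$, when $\xi$ is a copy of $G$, for then $C_t=C(\Id+ta^2C)^{-1}$ and $\E|m_1|^2\le ca^2p$.

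Apply the claim to $\varphi(z)=\nabla f_\rho(x+\rho z)$ with $a=t/\rho$, and integrate over $0\le t\le L^{-1/2}$. For every $x$ we find
\[
\big|\E\bar f(x+\xi_j/\sqrt L)-\E\bar f(x+G/\sqrt L)\big|\le\frac c{\rho L}\sqrt{p\,(D_j+p/L\rho^2)} .
\]
Replace $\xi_L,\dots,\xi_1$ in turn by independent copies of $G$. The total error is at most $cp/(\rho^2\sqrt L)=c\rho p$.
\end{proof}

\subsection{Cost of a Weak Correlation}

\begin{lemma}\label{L_RESP}
Let $X$ and $Y$ have centered $\Lambda$-regular laws on $\R^p$, with covariances $C$ and $C'$. Let $\|K\|\le s$ and $q(K)=\tr K^TCKC'$. For a coupling of the two laws put $E=\E XY^T$. The following hold as $s\to0$, uniformly in $p$, $K$ and the two laws.

(a) Every coupling satisfies $I(X;Y)\ge\langle K,E\rangle-\frac12q(K)-o(s^2p)$.

(b) Suppose that $I(X;Y)\le\Lambda^2s^2p$. Let $W$ be a function of $Y$ and of independent noise, with $I(Y;W)\le\delta p$. Then $I(X;W)$ may be added to the right side of (a), the error being $o(s^2p)$ as $s,\delta\to0$.

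(c) Some coupling satisfies $\|E-CKC'\|_1=o(sp)$ and $I(X;Y)\le\frac12q(K)+o(s^2p)$.
\end{lemma}

\begin{proof}
We amplify the correlation by taking copies. Given $\tau\ge s$, let $L=\lceil\tau/s^2\rceil$ and $K_1=\sqrt LK$, so that $\|K_1\|\le2\sqrt\tau$.

(b) Given $Y$, draw $X_1,\dots,X_L$ independently from the conditional law of $X$, and independently of $W$. Their joint law has relative entropy at most $LI(X;Y)\le c\tau p$ with respect to the product of its marginals. Let $\psi$ be the logarithmic Laplace transform of $Y$. The chain rule and the Gibbs variational principle give
\[
\delta p+L\,[I(X;Y)-I(X;W)]\ \ge\ I(Y;X_1,\dots,X_L)\ \ge\ L\langle K,E\rangle-\E\psi(K_1^T\Sigma).
\]
By Lemma \ref{L_CLT}, applied to a constant multiple of $\tau^{-1}\psi(K_1^T\,\cdot)$, we can replace $\Sigma$ by $G$ with an error $c\tau(\sqrt\tau+L^{-1/6})p$.

The law of $Y$ tilted by $z$ has relative entropy at most $z\cdot\nabla\psi(z)\le\Lambda|z|^2$. Hence $\|\nabla^2\psi(z)-C'\|_1\le c\sqrt p\,|z|$, and
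\[
\E\psi(K_1^TG)=\frac12\int_0^1\E\langle K_1^TCK_1,\nabla^2\psi(\sqrt t\,K_1^TG)\rangle\,dt\le\frac L2q(K)+c\tau^{3/2}p .
\]
After division by $L$ the total error is $cs^2p\,(\delta/\tau+\sqrt\tau+L^{-1/6})$. Take $\tau=\max(\sqrt\delta,s)$.

(a) If $I(X;Y)\le\Lambda^2s^2p$, use (b) with $W$ constant. Otherwise Eq.\ (\ref{R1}) gives
\[
\langle K,E\rangle\le s\,\big(\E|\E[X|Y]|^2\ \E|Y|^2\big)^{1/2}\le\Lambda s\sqrt{p\,I(X;Y)}\le I(X;Y).
\]

(c) Take $\tau=s^{1/4}$, and now let $X_1,\dots,X_L$ be independent copies of $X$. For a random vector $Z$ let $\cV(Z)$ be the supremum of $\E\,Z\cdot K_1Y-I(Z;Y)$ over the couplings of $Z$ and $Y$. For a function $b$ with $\E b(Y)=0$ put
\[
f_b(z)=\log\E\exp\{z\cdot K_1Y+b(Y)\}.
\]
The Gibbs variational principle gives $\cV(G)\le\E f_b(G)$. For the finitely supported vector $\Sigma$ the minimax theorem gives $\cV(\Sigma)=\inf_b\E f_b(\Sigma)$, the function $b$ being the Lagrange multiplier for the law of $Y$. Each $f_b$ is convex and $|\nabla f_b|\le c\sqrt{\tau p}$. Lemma \ref{L_CLT} therefore yields
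\[
\cV(\Sigma)\ge\cV(G)-c\sqrt\tau L^{-1/6}p=\cV(G)-o(\tau p).
\]
To bound $\cV(G)$, observe $\chi=C^{1/2}K_1Y$ and take $G=C^{1/2}B_1$. We have $\E|\chi|^2=Lq(K)\le c\tau p$, and $I(G;Y)\le\frac L2q(K)$. By Eq.\ (\ref{R1}),
\[
\E\,G\cdot K_1Y=\E|\chi|^2-\int_0^1\E|\E_t\chi|^2dt\ge Lq(K)-c\tau^2p .
\]
It follows that $\cV(\Sigma)\ge\frac L2q(K)-o(\tau p)$.

Draw $Y$ given $\Sigma$ according to an optimal coupling. Since the $X_j$ are independent, $\sum_jI(X_j;Y)\le I(\Sigma;Y)$. One of the pairs $(X_j,Y)$ is thus a coupling with
\[
I(X;Y)\le\langle K,E\rangle-\tfrac12q(K)+o(s^2p).
\]
Compare this with (a) for the matrix $K+tK'$, where $\|K'\|\le s$ and $0<t\le1$. We get $t\langle K',E-CKC'\rangle\le ct^2s^2p+o(s^2p)$. Maximizing over $K'$ and letting $t\to0$ slowly proves the first assertion. The second follows from it and the last display.
\end{proof}

\section{Maximum of the Entropy}

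\subsection{Spins and Fields}
From now on $u\in[u_*,u_c]$ is fixed, and
\[
\lambda=-S'(u)\ge0,\qquad\gamma=\tfrac12\lambda(1-u),\qquad g=S(u)-\lambda(1-u)\ge0 .
\]
In particular $4\gamma\le2S(u_*)<1$. The following inequality is proved in the appendix. Equality holds for the law $\nu_u$.

\begin{lemma}\label{L_SITE}
Let $h$ be a real variable with a density and finite variance. Put $\sigma=\sign h$, $v=\Var\sigma$, $w=\Var h$, $w'=\E\Var(h|\sigma)$, and
\[
F(h)=\Ent(h)-\tfrac12\log2\pi e-\tfrac14\log(ww').
\]
Then $F(h)-\frac\lambda2\E(h-\sigma)^2+\gamma(w-v)\le g$.
\end{lemma}

We treat the local field as the basic variable and the spin as its sign. Fix $0<\eta<\frac12$ and an integer $R\ge2$. At each site, $h_i$ ranges over the midpoints of the intervals $[l/R,(l+1)/R]\subset[-R,R]$, $l\in\mathbb Z$. We put $\sigma_i=\sign h_i$ and $X_i=(\sigma_i,h_i)$.

The relation $h\approx J\sigma$ will be built up one dimension at a time. For $0\le k\le d$ set
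\[
n=2^k,\qquad d'=d/(1-\eta),\qquad\alpha=k/d',\qquad J_k=A_k/\sqrt{d'},
\]
so that $J_k^2=\alpha\Id$ and $J_d=\sqrt{1-\eta}\,J$. For $X=(\sigma,h)\in\R^{2n}$ define
\begin{gather*}
a=h-J_k\sigma,\qquad b=h-u\sigma-J_k(\sigma-uh)=(\Id+uJ_k)a-u(1-\alpha)\sigma,\\
\cQ(X)=\frac{|a|^2+|b|^2/(1-u^2)}{4(1-\alpha)},\qquad
\tilde\cQ(X)=\cQ(X)-\gamma(|h|^2-|\sigma|^2).
\end{gather*}
We have $|a|^2-(1-\alpha)(|h|^2-|\sigma|^2)=|\sigma-J_kh|^2\ge0$, and $X$ can be recovered linearly from $(a,b)$. Therefore
\begin{equation}\label{E_POS}
\tilde\cQ(X)\ge(1-4\gamma)\cQ(X)\ge|X|^2/c ,
\end{equation}
where from here on $c$ depends only on $u$ and $\eta$. For a law $\mu$ of $(X_i)_{i\in Q_k}$ put
\begin{gather*}
\cF_k(\mu)=H(\mu)-\tfrac\lambda2\E|h-\sigma|^2-\E\tilde\cQ(X-\E X)-n\ell_k,\\
\ell_k=\log R+\tfrac12\log2\pi(1-\alpha)+\tfrac14\log(1-u^2).
\end{gather*}

\begin{proposition}\label{P_MAIN}
As $d\to\infty$, uniformly in $k\le d$ and in $\mu$,
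\[
\cF_k(\mu)\le n\,(g+c/R^2+o(1)).
\]
\end{proposition}

To prove this, let $\mu$ maximize $\cF_k+\cR$. We shall show that
\begin{equation}\label{E_GOAL}
\cF_k(\mu)\le n\,(g+c/R^2+c_1\theta'+o(1)),
\end{equation}
where $c_1$ denotes constants that depend on $u,\eta,R,\theta$ but not on $\theta'$. Since $|\cR|\le2\theta R^2n$, the proposition follows on letting $\theta'\to0$ and then $\theta\to0$.

By Eq.\ (\ref{E_POS}), $\cF_k-H$ is convex in $\mu$. Lemma \ref{L_REG} shows that $\mu$ is regular and that its covariance satisfies $\|C\|\le1/2\theta$. Lemma \ref{L_RESP} therefore applies to its centered marginals.

\subsection{Absence of Strong Correlations}
Cut $Q_k$ in any direction $j$. Let $Y_0,Y_1\in\R^n$ be the centered variables of the two halves, and let $E=\E Y_0Y_1^T$. We first show that little of $E$ is carried by singular values much larger than $d^{-1/2}$.

If the laws of the two halves are kept fixed, then up to a constant
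\[
\cF_k+\cR=-I(Y_0;Y_1)+\langle K,E\rangle+\theta'\Delta .
\]
Here $\|K\|\le c/\sqrt d$, because each block of the matrix of $\tilde\cQ$ is a bounded combination of $\Id$ and $J_k$. The term $\Delta$ is the decrease of $\log\det(\Id+C)$ caused by $E$. The Schur complements of $\Id+C$ are at least $\Id$, so $0\le\Delta\le\|E\|_2^2$. The maximizer does at least as well as the coupling of Lemma \ref{L_RESP}(c). Hence
\begin{equation}\label{E_OPT}
I(Y_0;Y_1)\le\langle K,E\rangle-\tfrac12q(K)+\theta'\|E\|_2^2+o(n/d).
\end{equation}
On the other hand, Eq.\ (\ref{R1}) and linear regression give, for any random vector $W$,
\begin{equation}\label{E_REGR}
I(Y_0;W)\ge\theta\,\E|\E[Y_0|W]|^2\ge\theta\,\|\Cov(Y_0,W)\|_2^2/\|\Cov W\| .
\end{equation}
For $W=Y_1$ the right side is at least $2\theta^2\|E\|_2^2$. Since $\theta'\le\theta^2$ and $\|K\|_2^2\le cn/d$, Eq.\ (\ref{E_OPT}) shows that $\|E\|_2^2$ and $I(Y_0;Y_1)$ are both at most $c_1n/d$ for large $d$.

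Let $P$ project on the right singular vectors of $E$ whose singular values exceed $T/\sqrt d$. Its rank is at most $c_1n/T^2$. Take $W=PY_1+Z$, with $Z$ independent and standard Gaussian. Then $I(Y_1;W)\le c_1n/T^2$, and Eq.\ (\ref{E_REGR}) gives $I(Y_0;W)\ge\theta^2\|EP\|_2^2$. Now compare Eq.\ (\ref{E_OPT}) with Lemma \ref{L_RESP}(b), taking $s=c_1/\sqrt d$. For a sufficiently large fixed $T$ and all large $d$ we obtain
\begin{equation}\label{E_SPLIT}
E=E'+E'',\qquad\|E'\|\le T/\sqrt d,\qquad\|E''\|_2^2\le c_1\theta'n/d,
\end{equation}
where $E''=EP$. This holds in every direction $j$.

\subsection{Reduction to One Site}
Let $\hat X=(\hat\sigma,\hat h)$ be a centered Gaussian vector with covariance $\hat C=C+R^{-2}\Id$. We claim that
\begin{equation}\label{E_TC}
\sum_iH(X_i)-H(X)\ \ge\ \sum_i\Ent(\hat X_i)-\Ent(\hat X)-c_1\theta'n-o(n).
\end{equation}

For $j=1,\dots,k$, consider each subcube obtained by fixing the bits after the $j$th, and cut it in direction $j$. Each half has $p=2^j$ real coordinates. The left side of Eq.\ (\ref{E_TC}) is the sum, over all these subcubes, of the mutual information between the two halves. The same is true for $\hat X$.

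Fix a subcube, and let $\hat C_0,\hat C_1$ be the blocks of $\hat C$ for its halves. Its cross-covariance is a submatrix of the matrix $E$ for direction $j$. Multiply the corresponding submatrices of $E,E',E''$ by $\hat C_0^{-1/2}$ on the left and $\hat C_1^{-1/2}$ on the right, and call the results $B,B',B''$. Lemma \ref{L_RESP}(a) with $K=\hat C_0^{-1/2}B'\hat C_1^{-1/2}$ bounds the true mutual information below by
\[
\langle B',B\rangle-\tfrac12\|B'\|_2^2-o(p/d)=\tfrac12\|B\|_2^2-\tfrac12\|B''\|_2^2-o(p/d).
\]
The condition number of $\hat C$ is at most $c_1$, so $\|B\|\le1-1/c_1$. The Gaussian mutual information is therefore
\[
-\tfrac12\log\det(\Id-B^TB)\le\tfrac12\|B\|_2^2+c_1\|B\|_4^4\le\tfrac12\|B\|_2^2+c_1\big(pT^4/d^2+\|B''\|_2^2\big).
\]
For fixed $j$ the submatrices are disjoint and the values of $p$ add up to $n$. By Eq.\ (\ref{E_SPLIT}) the loss at level $j$ is at most $c_1\theta'n/d+o(n/d)$. Summing over $j$ proves Eq.\ (\ref{E_TC}).

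It remains to estimate a Gaussian entropy. Apply the chain rule to $\hat X$ in the following order: odd spins, even fields, even spins, odd fields. Since $J_k$ joins sites of opposite parity, an even field $\hat h_i$ may be replaced by $\hat a_i$, and an odd field by $\hat b_i$. Then drop all conditioning, except that of an even spin on its own field. With $\hat w_i=\Var\hat h_i$ and $\hat w_i'=\Var(\hat h_i|\hat\sigma_i)$, this gives
\[
\Ent(\hat X)-\sum_i\Ent(\hat X_i)\le\frac12\sum_{i\ \rm even}\log\frac{\Var\hat a_i}{\hat w_i}+\frac12\sum_{i\ \rm odd}\log\frac{\Var\hat b_i}{\hat w_i'} .
\]
Average this with the inequality in which the parities are exchanged. Bound $\log\Var\hat a_i$ by its tangent at $1-\alpha$, and $\log\Var\hat b_i$ by its tangent at $(1-\alpha)(1-u^2)$. The result is
\[
\Ent(\hat X)-\sum_i\Ent(\hat X_i)\le\E\cQ(\hat X)-\frac14\sum_i\log(\hat w_i\hat w_i')+n\big(\ell_k-\log R-\tfrac12\log2\pi e\big).
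\]

Let $\tilde h_i$ be uniform on the interval with midpoint $h_i$. Its sign is $\sigma_i$, its entropy is $H(X_i)-\log R$, and its variances $w,w'$ are at most $\hat w_i,\hat w_i'$. Together with Eq.\ (\ref{E_TC}) this yields
\[
H(\mu)\le\sum_iF(\tilde h_i)+\E\cQ(X-\E X)+n\,(\ell_k+c/R^2+c_1\theta'+o(1)).
\]
Lemma \ref{L_SITE}, applied at each site, now gives Eq.\ (\ref{E_GOAL}). This proves Proposition \ref{P_MAIN}. \qed

\section{Number of Metastable States}

\subsection{Upper Bounds}
We take $k=d$. Constants in $O(\cdot)$ depend only on $u$. Let $\Pi$ be the centered Gaussian law on $\R^N$ with covariance $\eta(\Id-uJ)$.

\begin{lemma}\label{L_UP}
Let $(\sigma,a)\in\{\pm1\}^N\times\R^N$ be random, with $\cD=\E D(\mathrm{law}(a|\sigma)\|\Pi)\le N$. Let $h^\circ=J_d\sigma+a+h^{\rm e}$, where $h^{\rm e}$ is fixed and $|h^{\rm e}|^2\le\sqrt\eta N$. If the expected fraction of sites with $\sigma_ih_i^\circ\le0$ is at most $\eps$, then uniformly as $d\to\infty$
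\[
\frac{H(\sigma)-\cD}N\le S(u)+\lambda(u-\E u_\sigma)+\omega(\eps)+O(\eta^{1/4})+o(1),
\]
where $\omega$ depends only on $u$ and $\omega(\eps)\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
The bound on $\cD$ implies $\E|a|^2=O(\eta)N$. For $X^\circ=(\sigma,J_d\sigma+a)$, the vector $b$ differs from $(\Id+uJ)a$ by $O(\eta\sqrt N)$ in $L^2$. Hence
\[
\E\cQ(X^\circ)=\frac{\E\,a\cdot(\Id+uJ)a}{2\eta(1-u^2)}+O(\sqrt\eta)N .
\]
The quadratic form on the right is the one in the density of $\Pi$, so
\begin{equation}\label{E_ENTA}
\Ent(a|\sigma)+N\log R=N\ell_d+\E\cQ(X^\circ)-\cD+O(\sqrt\eta)N .
\end{equation}

We repair the bad sites by an integer shift. Put $z_i=0$ if $0<\sigma_ih_i^\circ<R$. Otherwise let $z_i$ be the integer with $0<\sigma_i(h_i^\circ-z_i)\le1$. Let $h$ be $h^\circ-z$ rounded to the nearest midpoints, so that $\sign h=\sigma$ almost surely. For large $R$ the expected fraction of nonzero $z_i$ is at most $2\eps$, and $\E|z|^2=O(N)$. Therefore $H(z)\le\omega(\eps)N$. The pair $(h,z)$ determines $\sigma$ and the rounded value of $h^\circ$, so
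\[
H(h|z)\ge H(\sigma)+\Ent(a|\sigma)+N\log R-\omega(\eps)N .
\]

Apply Proposition \ref{P_MAIN} to the law of $X=(\sigma,h)$ given $z$, and average over $z$. Apart from rounding errors, which vanish as $R\to\infty$, we have $X-\E[X|z]=X^\circ-\E[X^\circ|z]$. The remaining terms of $\cF_d$ are then bounded as follows:
\begin{gather*}
\E\cQ(X-\E[X|z])\le\E\cQ(X^\circ),\\
\E|h-\E[h|z]|^2-\E|\sigma-\E[\sigma|z]|^2\ge-O(\sqrt\eta)N,\\
\E|h-\sigma|^2\le\E|h^\circ-\sigma|^2+2\eps N\le2N\big(1-\E u_\sigma+\eps+O(\eta^{1/4})\big).
\end{gather*}
The last two lines use the orthogonality of $J$. Combine these bounds with Eq.\ (\ref{E_ENTA}), let $d\to\infty$ and then $R\to\infty$, and absorb $\lambda\eps$ into $\omega(\eps)$.
\end{proof}

For Theorem \ref{T1}, take $\sigma$ uniform among the configurations counted by $\cN_d(u';\kappa,\eps)$. Take $a$ independent with law $\Pi$, and $h^{\rm e}=0$. Then $\cD=0$, and the expected fraction of bad sites is at most $\eps+2\eta/\kappa^2$. Letting $\eta\to0$ we find, for every $\kappa>0$,
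\[
\limsup_{d\to\infty}\frac1N\log\cN_d(u';\kappa,\eps)\le S(u)+\lambda(u-u'+\eps)+\omega(2\eps).
\]
The choice $u=\min(u',u_c)$ gives the upper bound at each energy. The choice $u=u_*$, for which $\lambda=0$, works without any restriction on the energy and bounds the total number.

For Theorem \ref{T2}, take $u=u_*$ and $\eta=\delta^2/4$. We can write $\sqrt{1-\eta}\,\delta\xi=a+h^{\rm e}$, where $a$ has law $\Pi$ and $h^{\rm e}$ is an independent Gaussian vector with covariance at most $4\eta\Id$. For small $\delta$ the event $|h^{\rm e}|^2>\sqrt\eta N$ has probability less than $2^{-N}$, so it contributes at most $1$ to $\E\,\cN_d^{\,\delta}$.

Fix $h^{\rm e}$ outside this event and put $\mathcal Z=\E[\cN_d^{\,\delta}|h^{\rm e}]$. Then $\mathcal Z\ge1$, because a ground state is almost surely stable. Restrict the product of counting measure and $\Pi$ to the pairs $(\sigma,a)$ with all $\sigma_ih_i^\circ>0$, and normalize. This law has $H(\sigma)-\cD=\log\mathcal Z$, and hence $\cD\le N\log2$. Lemma \ref{L_UP} applies with any $\eps>0$ and gives the upper bound.

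\subsection{Construction of the States}
We now assemble the cube from its halves, paying the Gaussian price at each step. The danger is that part of the variance might condense into a few collective states, where it could no longer respond to a weak coupling. Proposition \ref{P_MAIN} excludes this.

We shall need the symmetries of the model. Identify $\R^{Q_k}$ with the Clifford algebra on anticommuting generators $e_1,\dots,e_k$ with $e_j^2=1$. Then $A_k$ is left multiplication by $\sum_je_j$. Let $\cG_k$ be the finite group of signed permutations generated by $-\Id$, the right multiplications by the $e_j$, and the automorphisms that permute the $e_j$.

A matrix commuting with the right multiplications is a left multiplication by some element. If it also commutes with the automorphisms, this element is symmetric in the $e_j$. A monomial of degree at least two changes sign when two of its factors are exchanged, so it cannot occur. The commutant of $\cG_k$ is therefore spanned by $\Id$ and $A_k$. We let $\cG_k$ act on $\sigma$ and $h$ simultaneously.

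In this subsection $o(1)$ refers to the successive limits $d\to\infty$, $\theta\to0$, $R\to\infty$, uniformly in $k$. We take $\theta'=\theta^2$ and keep $\eta$ fixed.

Let $\hat\nu$ be $\nu_u$ rounded to the nearest allowed value. It is symmetric, its entropy is $\Ent(\nu_u)+\log R+o(1)$, and the covariance $\hat P$ of $(\sigma,h)$ under it is $P+o(1)$. Here and below
\[
P=\begin{pmatrix}1&u\\u&1\end{pmatrix},\qquad
P'=\begin{pmatrix}u&1\\1&u\end{pmatrix},\qquad
C_k^*=P\otimes\Id+P'\otimes J_k .
\]
In the variables $(\sigma\pm h)/\sqrt2$ the matrix $C_k^*$ has the two blocks $(1\pm u)(\Id\pm J_k)$, so $C_k^*\ge\Id/c$. For a centered vector with covariance $C_k^*$ one finds
\begin{equation}\label{E_TARGET}
\Cov a=(1-\alpha)(\Id-uJ_k),\qquad\E|b|^2=n(1-\alpha)(1-u^2),\qquad\E\tilde\cQ(X)=n/2 .
\end{equation}

Starting from $\mu_0=\hat\nu$, we construct $\cG_k$-invariant laws $\mu_k$ whose one-site marginals all equal $\hat\nu$. Such a law is centered, and its covariance has the form $\hat P\otimes\Id+P_k\otimes J_k$. (Set $P_0=P'$.) Define the entropy deficit $\delta_k$ by
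\[
H(\mu_k)=n\big[H(\hat\nu)+\tfrac12\log(1-\alpha)-\delta_k\big],\qquad\delta_0=0 .
\]
Suppose that $P_k=P'+o(1)$ and that $\delta_k$ is below a small constant depending on $u$ and $\eta$. By Eqs.\ (\ref{E_SENT}) and (\ref{E_TARGET}), $\cF_k(\mu_k)=n(g-\delta_k+o(1))$.

Decompose $\mu_k=\sum_l\pi_l\mu^l$ as in Lemma \ref{L_REG}(b), and make the decomposition invariant by including all its images under $\cG_k$. Let $m_l$ and $C_l$ be the means and covariances of the pieces. Then
\[
\sum_l\pi_l\cF_k(\mu^l)\ge\cF_k(\mu_k)+\sum_l\pi_l\tilde\cQ(m_l)-o(n).
\]
By Proposition \ref{P_MAIN} the left side is at most $n(g+o(1))$. Using Eq.\ (\ref{E_POS}) we get
\[
\sum_l\pi_l|m_l|^2\le cn\,(\delta_k^++o(1)),\qquad\delta_k^+=\max(\delta_k,0).
\]
The positive matrix $\sum_l\pi_lm_lm_l^T$ commutes with $\cG_k$, so each of its eigenvalues has multiplicity at least $n/2$. Hence the average covariance $\bar C=\sum_l\pi_lC_l$ satisfies
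\begin{equation}\label{E_CBAR}
\|\bar C-C_k^*\|\le c\,\delta_k^++o(1).
\end{equation}

Put $E^*=P'\otimes\Gamma/\sqrt{d'}$ and $K=\bar C^{-1}E^*\bar C^{-1}$, so that $\|K\|\le c/\sqrt d$. Choose $l$ and $l'$ independently according to $\pi$. Place $\mu^l$ and $\mu^{l'}$ on the two halves of $Q_{k+1}$, coupled as in Lemma \ref{L_RESP}(c). Each half then has law exactly $\mu_k$. The cross-covariance is $\bar CK\bar C=E^*$, up to an error $o(n/\sqrt d)$ in $\|\cdot\|_1$. By joint convexity of relative entropy, the mutual information between the halves is at most
\[
\tfrac12\tr E^*\bar C^{-1}E^*\bar C^{-1}+o(n/d)\le\frac n{d'-k}\big(1+c\,\delta_k^++o(1)\big).
\]
Here we used Eq.\ (\ref{E_CBAR}) and the identity $\Gamma(\Id\pm J_k)^{-1}\Gamma(\Id\pm J_k)^{-1}=(1-\alpha)^{-1}\Id$, which follows from Eq.\ (\ref{E_REC}).

Let $\mu_{k+1}$ be the average of this law over $\cG_{k+1}$. Averaging preserves the one-site marginals, does not lower the entropy, and projects the covariance orthogonally on the commutant. Therefore
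\[
P_{k+1}=\frac{kP_k+P'+o(1)}{k+1},\qquad\delta_{k+1}\le\delta_k+\frac{c\,\delta_k^++o(1)}d .
\]
The error in the first relation comes only from Lemma \ref{L_RESP}(c), and it does not accumulate. Gronwall's inequality applied to the second gives $\delta_k^+=o(1)$. The induction therefore continues up to $k=d$.

Under $\mu_d$, the Gaussian bound on entropy and Eq.\ (\ref{E_TARGET}) give
\[
H(h|\sigma)\le N\big[\log R+\tfrac12\log2\pi e\eta+\tfrac14\log(1-(1-\eta)u^2)+o(1)\big].
\]
Subtracting this from $H(\mu_d)$, we arrive at
\begin{equation}\label{E_BUILT}
H(\sigma)\ge N\big(S(u)-O(\eta)-o(1)\big),\qquad\E|h-J\sigma|^2\le N\big(O(\eta)+o(1)\big).
\end{equation}
Since $\sigma_ih_i=|h_i|$, it follows that $\E u_\sigma=u+O(\sqrt\eta)+o(1)$. Since $\nu_u$ has a bounded density, the expected fraction of sites with $\sigma_i(J\sigma)_i<\eta^{1/4}$ is $O(\eta^{1/4})+o(1)$.

We can now finish the proof of Theorem \ref{T2}. By the Gibbs variational principle,
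\[
\log\E\,\cN_d^{\,\delta}=\log\sum_\sigma\prod_i\Phi\big(\sigma_i(J\sigma)_i/\delta\big)\ge H(\sigma)+\sum_i\E\log\Phi\big(\sigma_i(J\sigma)_i/\delta\big).
\]
Use Eq.\ (\ref{E_BUILT}) with $u=u_*$ and let $\eta\to0$. The derivative of $\log\Phi$ grows at most linearly, so the lower limit per site is at least $S(u_*)+\int\log\Phi(|h|/\delta)\,d\nu_{u_*}(h)$. The integral vanishes as $\delta\to0$. \qed

\subsection{Coexistence with the Crystal}
Fix $t\in[0,1]$ and a large integer $j$, and divide $Q_{d+j}$ into $2^j$ copies of $Q_d$. On $\lfloor2^jt\rfloor$ of them put independent samples of the spins just constructed. On the others put a ground state. By Eq.\ (\ref{E_WANG}) a ground state has $|J\sigma-\sigma|^2=o(N)$, so all but $o(N)$ of its spins have margin at least $\frac12$.

The bonds between the copies change each local field by at most $j/\sqrt d$, and the normalization changes by a factor tending to one. Given $\eps$, take $\eta$ small and $j$ large. By Chebyshev's inequality, with probability as close to one as we wish the configuration is $(\frac12\eta^{1/4},\eps)$-stable and $|u_\sigma-(tu+1-t)|\le\eps$. Its entropy per site is at least $tS(u)$, up to an arbitrarily small error.

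A set of probability at least $1-\rho$ has at least $\exp\{H(\sigma)-\rho2^{d+j}-1\}$ elements. The complexity at $tu+1-t$ is therefore at least $tS(u)$. The choice $t=1$ gives the first branch of Theorem \ref{T1} and the total count. The choice $u=u_c$ gives the second branch. \qed

The two branches have a simple meaning. Down to the energy $-u_c/2$ the count is attained by amorphous states, whose local fields follow the law $\nu_u$ of the random model. Below it the count is attained by mixtures, in which part of the cube is amorphous and the rest is a crystal.

\appendix
\section*{Appendix}

\subsection*{The curve $S$}
As functions of $x$ we have $r'=-rM$, $M'=V$, $U'=M+xV$ and $V'=r(M^2-V)$. Thus
\[
(\log u^2)'=\frac{2UV-M(M+xV)}{MU}.
\]
The numerator is the determinant of the covariance matrix of the truncated normal variable and its square, so it is positive. Hence $u$ increases from $\sqrt{2/\pi}$ to $1$. In particular $M^2>V$, so $V$ increases, and $xV/M$ increases from $0$ to $1$. Equation (\ref{E_CURVE}) shows that $S\to-\infty$ as $x\to\infty$.

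Put $\zeta=1-u^2=V/U$ and
\[
\Theta(\beta,\zeta)=\max_x\big\{\log2\Phi(x)-\tfrac12\beta x^2\big\}+\frac12\log\frac{\beta+\zeta}{1+\beta}-\frac14\log\zeta .
\]
The maximum is attained where $\beta=r/x$. When $\beta$ and $\zeta$ correspond to the same $x$, we have $(\beta+\zeta)/(1+\beta)=1/U$ and $\zeta/(\beta+\zeta)=xV/M$, and consequently $\Theta=S$ and $\partial_\beta\Theta=0$. Differentiation gives
\[
\frac{dS}{d\zeta}=\frac{2xV/M-1}{4\zeta},\qquad\frac{d}{d\beta}\Theta(\beta,\beta)=\frac{2xV/M-1}{4\beta}.
\]
So $S$ has its only maximum where $xV/M=\frac12$, that is, where $\beta=\zeta$. Call this value $\zeta_*$. On $(0,\zeta_*]$ the function $S$ is increasing and concave in $\zeta$, and hence it is strictly concave in $u$ on $[u_*,1)$.

Let $\hat S(\zeta)$ equal $S$ for $\zeta\le\zeta_*$ and $S(u_*)$ for $\zeta\ge\zeta_*$. It is concave, and
\begin{equation}\label{E_BETA}
\text{for each $\zeta\in(0,1]$ there is $\beta\in(0,\zeta]$ with }\Theta(\beta,\zeta)\le\hat S(\zeta).
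\end{equation}
Indeed, take $\beta=r/x$ if $\zeta\le\zeta_*$, and $\beta=\zeta$ otherwise.

We need two numerical values. At $x=1$ one has $xV/M=0.489$ and $u=0.851$, so $u_*>0.85$. At $x=\frac32$ one has $xV/M>\frac12$, $S=0.27424$ and $u=0.88125$. By concavity, the second value gives
\begin{equation}\label{E_GLOW}
g\ge0.274-0.119\lambda .
\end{equation}

\subsection*{Proof of Lemma \ref{L_SITE}}
By symmetry we may assume $m=\E\sigma\ge0$. If $m=1$, then $F\le0$ and the remaining terms have a nonpositive sum, so the lemma holds. Let $m<1$, so that $v=1-m^2>0$.

Let $p_\pm=(1\pm m)/2$ and let $s(m)$ be the entropy of $\sigma$. Put $\bar h=\E h$, $h_\pm=\E[h|\sigma=\pm1]$ and $t=(h_+-h_-)/2>0$. Then $w=w'+vt^2$. We must show that $F-\lambda Y\le g$, where
\begin{align}
2Y&=uw-2vt+(2-u)v+(\bar h-m)^2\label{E_Y1}\\
&=uw'+v(1-t)^2+(1-u)v(1-t^2)+(\bar h-m)^2 .\label{E_Y2}
\end{align}

\paragraph{The case $m\le0.85$.}
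Put $\zeta=vw'/w$. Since $(vt)^2=w(v-\zeta)$, we have $uw-2vt\ge-(v-\zeta)/u$. Equation (\ref{E_Y1}) then gives
\[
\lambda Y\ge\frac\lambda{2u}\big[\zeta-(1-u)^2\big]=\lambda(1-u)+\frac\lambda{2u}\big[\zeta-(1-u^2)\big].
\]
The concave function $\hat S$ has slope $\lambda/2u$ at $1-u^2$. It is therefore enough to prove that $F\le\hat S(\zeta)$.

Choose $\beta\le\zeta\le v$ by Eq.\ (\ref{E_BETA}). Both $F$ and $\zeta$ are scale invariant, so we may assume $\beta w+vw'=\beta+v$. On each half-line, apply the Gibbs inequality with the weight
\[
\exp\Big\{-\frac{\beta(h-\bar h)^2+v(h-h_\pm)^2}{2(\beta+v)}\Big\}.
\]
With $x_\pm=\pm(\beta\bar h+vh_\pm)/(\beta+v)$ this gives
\begin{equation}\label{E_GIBBS}
F\le s(m)+\sum_\pm p_\pm\log\Phi(x_\pm)-\frac\beta2\Big(\frac{x_++x_-}2\Big)^2+\frac12\log\frac{\beta+\zeta}{\beta+v}-\frac14\log\frac\zeta v .
\end{equation}

Let $x$ solve $r/x=\beta$, put $\rho=r/M=\beta/(1+\beta)$, and write $x_\pm=x+y_\pm/M$. The function $\log r$ is concave, and $-(\log\Phi)''=1-V$ is decreasing. Using the first fact to the right of $x$ and the second to the left, we get
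\[
\log\Phi(x+y/M)\le\log\Phi(x)+\rho\chi(y),\qquad
\chi(y)=\begin{cases}1-e^{-y},&y\ge0,\\ y-y^2/2,&y\le0 .\end{cases}
\]
The square in Eq.\ (\ref{E_GIBBS}) contributes at most $-\frac12\beta x^2-\frac12\rho(y_++y_-)$. Moreover
\[
p_+\chi(y)-\frac y2\le\frac{m-\log(1+m)}2\le\frac{m^2}4,\qquad p_-\chi(y)-\frac y2\le\frac{m^2}{4(1-m)} .
\]
With $\Delta(m)=\log2-s(m)+\frac14\log v$, we obtain
\[
F-\Theta(\beta,\zeta)\le\frac{\rho m^2}4\Big(1+\frac1{1-m}\Big)-\frac12\log\Big(1+\frac{\rho m^2}v\Big)-\Delta(m).
\]
The right side is convex in $\rho\in[0,v/(1+v)]$. At $\rho=0$ it equals $-\Delta(m)$. At the other end it is at most
\[
m^2\Big[\frac m{4(2-m^2)}-\frac{m^2}{16}\Big]-\Delta(m).
\]
The bracket increases with $m$ and is below $0.122$ at $m=0.85$. On the other hand
\[
\frac{\Delta(m)}{m^2}=\sum_{j\ge1}\frac{(3-2j)\,m^{2j-2}}{4j(2j-1)}
\]
decreases and is above $0.147$ at $m=0.85$. Thus $F\le\Theta(\beta,\zeta)\le\hat S(\zeta)$.

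\paragraph{The case $m\ge0.85$.}
The Gaussian bound on $\Ent(h|\sigma)$ gives
\[
F\le s(m)-\tfrac14\log(1+vt^2/w')\le0.267 .
\]
We show that $F\le\lambda'Y$ for $\lambda'=\max(\lambda,2.3)$. If $\lambda\ge2.3$ this suffices, because $g\ge0$. Otherwise it gives $F-\lambda Y\le0.267(1-\lambda/2.3)$, which is at most $g$ by Eq.\ (\ref{E_GLOW}).

Put $y=\sqrt v<0.53$. We have $s(m)\le p_-\log(e/p_-)$ and $p_-\le y^2/3.7$. Bounding $\log p_-^{-1/2}$ by the tangent of the logarithm at $4$ gives
\[
s(m)\le0.26y+0.48y^2 .
\]
Also $\lambda'u/2\ge0.95$. From $\log(1+z)\ge2z/(2+z)$ and the arithmetic-geometric mean inequality,
\begin{equation}\label{E_AMGM}
0.95w'+\tfrac14\log(1+vt^2/w')\ge0.97yt-0.475y^2t^2 .
\end{equation}

Suppose that $t\ge1$. The left side of Eq.\ (\ref{E_AMGM}) increases with $t$, so we may use the bound at $t=1$. Since $\lambda'(1-u)\le0.345$, the two middle terms of Eq.\ (\ref{E_Y2}) contribute at least $-\lambda'v(1-u)^2/2u\ge-0.04y^2$ to $\lambda'Y$. Hence $\lambda'Y-F\ge0.71y-y^2\ge0$.

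Suppose that $t\le1$. Since $h_-<0$, we have $\bar h\le(1+m)t$, and so $m-\bar h\ge0.85-1.85t$. Equations (\ref{E_Y2}) and (\ref{E_AMGM}) give
\[
\frac{\lambda'Y-F}y\ge0.97t-0.26+y\,(0.67-2.3t+0.675t^2)+\frac{1.15}y(0.85-1.85t)_+^2 .
\]
For $t\le0.27$ the coefficient of $y$ is positive and the last term exceeds $0.26$. For $t\ge0.27$, drop the last term. What remains is affine in $y$. It is positive at $y=0$, and at $y=0.53$ it is at least $0.095-0.249t+0.357t^2>0$. \qed

\end{document}
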